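# Near-Optimal Active Multi-Task Representation Learning via Whitened Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

In active multi-task representation learning (A-MTRL), a learner chooses which of $T$ source tasks to sample in order to help a few-shot target task. For a shared $k$-dimensional linear representation of $\mathbb R^d$, Wang et al. (2023) reach excess risk $\varepsilon^2$ with $\widetilde O(\sigma^2kdL^2\varepsilon^{-2})$ source samples, plus a term that grows with the condition number of the tasks. Here $L$ is the smallest $\ell_1$ norm of a vector expressing the target through the sources. We give a polynomial-time algorithm whose leading term is $(1+o(1))\sigma^2dL^2\varepsilon^{-2}$ and whose additive terms are also smaller. A lower bound against all adaptive algorithms shows that, in the few-shot regime, this term is optimal around every instance, including its constant. The same algorithm satisfies a second bound, $\widetilde O(\sigma^2L^2\varepsilon^{-2}(d+T\sqrt d+k\sqrt{dT})+dT)$, that does not depend on conditioning at all. Finally, with $q\sigma^2\varepsilon^{-2}$ target samples and small $\varepsilon$, we show that the minimax source sample complexity is $\widetilde\Theta(\sigma^2L^2\varepsilon^{-2}(d+T\min\{\sqrt d,d/q\}))$ whenever $k\le d^{1/4}$ or $q\ge\sqrt d$.

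## 1 Introduction

A task with few labels can often be solved with features learned from related tasks. Source data are not free, however, and some sources matter far more to the target than others. This raises the question of how to divide a sampling budget among the sources when their relevance is unknown.

Chen et al. (2022) formalized the question for linear representations. They write the target predictor as a combination of the source predictors, estimate the coefficients $\nu$, and sample accordingly. Wang et al. (2023) sharpened this by sampling in proportion to $|\nu^1(t)|$, where $\nu^1$ has the smallest $\ell_1$ norm $L$ and is estimated by the Lasso. Their main result (Theorem 3.10) gives excess risk $\varepsilon^2$ from $N$ source samples and $n$ target samples, where

$$N=\widetilde O\big(\sigma^2k(d+T)L^2\varepsilon^{-2}+T\beta\big),\qquad n=\widetilde O\big(\sigma^2k\varepsilon^{-2}+\alpha\big).\tag{1}$$

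Let $\underline\sigma$ and $\kappa$ be the least singular value and the condition number of the matrix of source heads, and let $\rho$ be the sub-Gaussian constant of the inputs. The additive terms in (1) satisfy

$$\beta\ge dk^3\max\{\kappa^4\sigma^2/\underline\sigma^2,\ \rho^4\kappa^6\},\qquad\alpha\ge\rho^4k^4\kappa^6.$$

To our knowledge, (1) is still the best guarantee for this problem, and it leaves two issues open. First, the $\ell_1$ allocation was derived by minimizing an upper bound. The accompanying lower bounds concern two particular competing strategies, so the optimal rate is unknown. Second, the algorithm needs $\underline\sigma$ as an input, and its guarantee degenerates as $\underline\sigma\to0$. One weak feature causes this even if the target does not use it. We address both issues.

### 1.1 Our Contributions

- We prove two lower bounds for all adaptive algorithms. Around every instance, about $\sigma^2dL^2\varepsilon^{-2}$ source samples are necessary. Without a conditioning assumption, finding the relevant sources has a further cost, of order $\sigma^2T\sqrt dL^2\varepsilon^{-2}$ when target data are scarce. (Section 3.2)

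- We improve every term of (1), up to logarithms, with one algorithm that knows none of $L,\underline\sigma,\kappa$. It uses $n=\widetilde O(\sigma^2k\varepsilon^{-2}+\rho^4k^2)$ target samples and
$$N=\widetilde O\Big(\frac{\sigma^2dL^2}{\varepsilon^2}+\rho^4dT+\sigma^2\min\Big\{\frac{T(d+kT)}{\underline\sigma^2},\ \frac{(T\sqrt d+k\sqrt{dT})L^2}{\varepsilon^2}\Big\}\Big)\tag{2}$$
source samples. The first term is attained with the optimal constant. (Section 3.3)

- We give a second algorithm that trades target samples for source samples. Together, the results determine the minimax complexity up to logarithms for all $k\le d^{1/4}$, and for all $k$ once there are enough target samples. In the remaining range a gap of at most $\widetilde O(d^{1/8})$ stays open. (Section 4)

Related work and the origins of our tools are discussed in Appendix A.

## 2 Preliminaries

### 2.1 Notation

**Linear algebra.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\sigma_i(\cdot)$ for the $i$-th largest singular value. For $Q$ with orthonormal columns, $P_Q^\perp=I-QQ^\top$. A scalar added to a matrix stands for that multiple of $I$.

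**Constants and probabilities.** The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The symbols $\widetilde O,\widetilde\Theta$ hide logarithmic factors. Fix $\delta\in(0,1)$ and put $\ell=\log(2d/\delta)$. An event holds *w.h.p.* if it fails with probability at most $\delta/(100d^3)$. Each proof intersects at most $100d^3$ such events.

### 2.2 Problem Setup

**Data generation.** Tasks $1,\dots,T$ are the sources and task $T+1$ is the target. Samples from task $t$ are independent and satisfy

$$y=x^\top\theta_t+z,\qquad\theta_t=B^*w_t^*,\qquad z\sim\mathcal N(0,\sigma^2)\text{ independent of }x.$$

The matrix $B^*\in\mathbb R^{d\times k}$ has orthonormal columns, which span a subspace $U$. Put $W^*=[w_1^*,\dots,w_T^*]$, $\Theta=B^*W^*$ and $\theta=\theta_{T+1}$. We keep the assumptions behind (1), except that we need no bounds on the norms of the heads.

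**Assumption 2.1** (inputs). In every task, $\mathbb Ex=0$, $\mathbb Exx^\top=I$, and $\|u^\top x\|_{\psi_2}\le\rho\|u\|$ for all $u$, where $\rho\ge1$.

**Assumption 2.2** (dimensions and rank). We have $1\le k\le T<d$ and $\underline\sigma:=\sigma_k(W^*)>0$.

**Relevance.** Let $\nu^1$ minimize $\|\nu\|_1$ subject to $W^*\nu=w^*_{T+1}$, and put $L=\|\nu^1\|_1$.

**Goal.** We seek a predictor $\hat\theta$ with small excess risk on the target, $ER=\|\hat\theta-\theta\|^2$.

### 2.3 Scope of the Algorithms

An algorithm receives $n$ target samples. It then draws at most $N$ source samples, choosing each task from everything seen so far, and outputs any $\hat\theta\in\mathbb R^d$. Our lower bounds cover all such algorithms. Our upper bounds assume that $k,\rho,\sigma$ are known. In the descriptions of algorithms and in the proofs, we divide the labels by $\sigma$, so that $\sigma=1$.

## 3 Main Results

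### 3.1 A Sharp Estimator with Known $\nu$

A batch of regression samples can be converted into an exactly isotropic Gaussian observation.

**Lemma 3.1.** *Let $\eta\in(0,1]$ and $\tau>0$. There is a procedure $\mathrm{Query}(t,\tau)$ that uses at most $(1+\eta)\tau+C\rho^4\ell d/\eta^2$ fresh samples of task $t$. It succeeds w.h.p., and conditionally on success its output has law $\mathcal N(\theta_t,I/\tau)$.*

For a vector $\nu$ and a budget $M$, the $\ell_1$ allocation of Wang et al. (2023) therefore yields

$$\mathrm{Mix}(\nu,M):=\sum_{t:\nu(t)\ne0}\nu(t)\,\mathrm{Query}\Big(t,\frac{M|\nu(t)|}{\|\nu\|_1}\Big)\ \sim\ \mathcal N\Big(\Theta\nu,\ \frac{\|\nu\|_1^2}{M}I\Big).\tag{3}$$

**Discussion.** If $\nu^1$ is known, (3) has risk $dL^2/M$, without the factor $k$ of (1). The difficulty is to find a good $\nu$ when there are too few target samples to estimate $\theta$ and too few source samples to estimate every $\theta_t$.

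### 3.2 How Good Can Any Strategy Be? Two Lower Bounds

In this subsection all inputs are $\mathcal N(0,I)$. Fix any instance with $L>0$. By linear programming duality, some $u\in\mathbb R^k$ satisfies $u^\top w^*_{T+1}=1$ and $|u^\top w_t^*|\le1/L$ for all $t\le T$. For $a\in U^\perp$, let $\mathcal I_a$ be the instance with predictors $(B^*+au^\top)w_t^*$. Since $(B^*+au^\top)^\top(B^*+au^\top)\succeq I$, it has the same rank, the same $\nu^1$, and no smaller $\underline\sigma$.

**Theorem 3.2** (every instance). *Let $\eta\in(0,1/3)$ and*
$$\varepsilon_*^2=\frac{\sigma^2(d-k)L^2}{N+nL^2}.$$
*For every algorithm there is an $a$ with $\|a\|^2\le2\varepsilon_*^2/\eta$ such that, on $\mathcal I_a$, we have $ER>(1-3\eta)\varepsilon_*^2$ with probability at least $1-4e^{-\eta^2(d-k)/8}$.*

For the worst case, fix $d,k,T,\sigma,L,n,\varepsilon$. Let $N^*$ be the least budget with which some algorithm achieves $ER\le\varepsilon^2$ with probability at least $0.9$ on every instance with $\|\nu^1\|_1\le L$. Put
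$$q=n\varepsilon^2/\sigma^2.$$
This is roughly the number of dimensions that the target data can fit by themselves.

**Theorem 3.3** (worst case). *If $k\le q\le cd$ and $\varepsilon^2\le\sigma^2L^2/\sqrt d$, then*
$$N^*\gtrsim\frac{\sigma^2L^2}{\varepsilon^2}\Big(d+T\min\Big\{\sqrt d,\frac dq\Big\}\Big).$$

**Discussion.** The second term is the cost of locating one useful source. It can be recognized by its norm, which leads to the factor $\sqrt d$, or by its correlation with the target data, which leads to $d/q$.

Theorem 3.2 applies even when $\nu^1$ is known. For $k=1$, $w_t^*=T^{-1/2}$ and $w^*_{T+1}=1$, we have $\underline\sigma=1$ and $L=\sqrt T$. The bound is then of order $\sigma^2dT/N$ for $N\ge nT$. In particular, $L^2$ cannot in general be replaced by $k/\underline\sigma^2$, as is done in Theorem 3.7 of Wang et al. (2023). We do not use that result.

### 3.3 Whitened Lasso Algorithm and Theory

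The algorithm maintains a matrix $Z$ whose columns are rescaled queries, together with a regularizer $\Lambda$ and a flag $\chi\in\{0,1\}$. Let $QDV^\top$ be the rank-$k$ truncated SVD of the current $Z$. Define a diagonal matrix $S$ and a whitening map $H$ by

$$S=D^2+\Lambda-d,\qquad H=(S+d)^{-1/2}S^{-1/2}DQ^\top\in\mathbb R^{k\times d}.$$

A query $y$ of precision $m$ receives the score

$$\psi(y)=\begin{cases}\|Hy\|^2,&\chi=0,\\ \Lambda^{-1}\big(\|y\|^2-d/m-\|S^{-1/2}DQ^\top y\|^2\big),&\chi=1.\end{cases}$$

Below, $C_0,C_1\ge1$ are large absolute constants. If a query fails or a step is undefined, the algorithm outputs $0$.

> **Algorithm 1: Whitened Lasso**
>
> Set $m=\eta N/T$, $J=\lceil C_1k\ell\rceil$ and $h=\eta N/J$. Split the target sample into two halves.
>
> **Phase 1: Exploration**
>
> 1. Let $Z$ have columns $\sqrt m\,\mathrm{Query}(t,m)$ for $t\le T$.
> 2. If $\sigma_k(Z)^2\ge C_0\ell^2d$, set $\chi=0$ and $\Lambda=C_0\ell^2d$. Otherwise set $\chi=1$ and $\Lambda=C_0\ell^2(\sqrt{dT}+T\sqrt d/k)$.
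> 3. For $t=1,\dots,T$: if $\psi(\mathrm{Query}(t,m))>1/h$ and fewer than $J$ columns have been appended, append $\sqrt h\,\mathrm{Query}(t,h)$ to $Z$ and update $Q,D,S,H$.
>
> **Phase 2: Estimating $\nu$**
>
> 4. Let $\Phi$ have columns $H\,\mathrm{Query}(t,m)$ for $t\le T$.
> 5. Let $\hat a$ be the least-squares fit on the features $Q^\top x$, using the first half of the target sample.
> 6. Put $\omega^2=k\ell\|H\|^2/m$ and $\mu=\frac{\eta^2}{\ell^2N}+\omega^2+\frac{\chi\Lambda}{dh}$. Compute
> $$\hat\nu\in\arg\min_\nu\ \|\Phi\nu-HQ\hat a\|^2+\mu\|\nu\|_1^2.$$
>
> **Phase 3: Sampling**
>
> 7. Let $\tilde\theta=\mathrm{Mix}(\hat\nu,(1-6\eta)N)$.
> 8. Output the least-squares predictor in $\mathrm{span}(Q,\tilde\theta)$, using the second half of the target sample.

The computation consists of SVDs, least-squares fits and one convex quadratic program.

**Theorem 3.4** (main). *Let Assumptions 2.1 and 2.2 hold, let $\eta\in(0,1/12]$, and put $K=C(\ell/\eta)^{12}$. Suppose that $N\ge K\rho^4dT$ and $n\ge K\rho^4k^2$. Then Algorithm 1 draws at most $N$ source samples, and with probability at least $1-\delta$,*

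$$ER\le(1+C\eta)\frac{\sigma^2dL^2}{N}+K\sigma^2\Big(\frac kn+\frac{\Xi L^2}{N}\Big),\qquad\Xi=T\sqrt d+k\sqrt{dT}.$$

*If in addition $N\ge K\sigma^2dT/\underline\sigma^2$, the bound also holds with*
$$\Xi=1+\frac{\sigma^2dkT^2}{\underline\sigma^2N}.$$

**Discussion.** Taking $\eta$ constant and solving for $N$ gives (2). Compared with (1), the leading term is smaller by a factor $k$. Since $T(d+kT)\le2kdT$, the additive source term is smaller than $T\beta$ by a factor of at least $k^2\kappa^4$, up to logarithms. The additive target term falls from at least $\rho^4k^4\kappa^6$ to $\widetilde O(\rho^4k^2)$.

The leading constant is exact. Suppose that $d\to\infty$, that $\eta\to0$ slowly, and that $Kk\ll q\ll d$. Let $\varepsilon$ be small enough for the additive terms to be negligible. Then Theorems 3.2 and 3.4 show that
$$N=(1+o(1))\,\sigma^2dL^2\varepsilon^{-2}$$
source samples are necessary and sufficient on the family $\{\mathcal I_a\}$ around any instance.

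The first form of $\Xi$ holds even when $\underline\sigma$ is too small for $U$ to be estimated. The proof never shows that $\hat\nu$ is close to $\nu^1$, so it needs no restricted eigenvalue condition. Phase 1 gives every source a small leverage score, although it may learn some directions only with a small correlation. The map $H$ compensates for this loss of correlation. Prediction error after applying $H$ then controls the part of $\Theta\hat\nu-\theta$ that the final fit cannot correct.

## 4 Extension: Trading Target Samples for Source Samples

Theorem 3.3 suggests that the search becomes cheaper once $q>\sqrt d$. The next algorithm attains this saving. Write $\mathrm{soft}(s,\lambda)=\mathrm{sign}(s)(|s|-\lambda)_+$.

> **Algorithm 2: Greedy Sampling**
>
> Set $m=N/(12T)$, $R^2=C_2\ell d/m$ and $\lambda=C_3\rho R\sqrt{\ell/n}$, where $C_2,C_3$ are large constants. Use Lemma 3.1 with $\eta=1$. Split the target sample into three parts of size $n'=\lfloor n/3\rfloor$.
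>
> 1. Let $Q$ contain the top $k$ left singular vectors of $[\mathrm{Query}(t,m)]_{t\le T}$.
> 2. Fit $\hat a$ on the features $Q^\top x$ using the first part. From the second part $(X,Y)$, form $\varphi=P_Q^\perp X^\top(Y-XQ\hat a)/n'$.
> 3. Store $y_t=P_Q^\perp\mathrm{Query}(t,m)$ for each $t$, and set $v_0=0$.
> 4. For $j=1,\dots,T$:
>    - Put $p_j=\varphi-(1-1/j)v_{j-1}$, and pick the smallest $t$ maximizing $|\langle y_t,p_j\rangle|$.
>    - Put $a_j=\mathrm{soft}(\langle y_t,p_j\rangle,\lambda)$ and $v_j=(1-1/j)v_{j-1}+a_jy_t/R^2$.
>    - Replace this one stored vector by a fresh $P_Q^\perp\mathrm{Query}(t,m)$.
> 5. Output the least-squares predictor in $\mathrm{span}(Q,v_T)$, using the third part.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that $N\ge C\rho^4\ell dT(1+L^2)$ and $n\ge C\rho^4k^2\ell$. Then Algorithm 2 draws at most $N$ source samples, and with probability at least $1-\delta$,*
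$$ER\lesssim\ell\sigma^2\Big(\frac kn+\frac{dL^2}{N}+\rho L\sqrt{\frac{dT}{Nn}}\Big).$$

**Corollary 4.2** (minimax complexity). *Let the inputs be Gaussian, $\varepsilon^2\le\sigma^2\min\{1,L^2\}/d$, and $Ck\log^{12}d\le q\le cd$. If $k^2\le\max\{T,d/T\}$ or $q\ge\min\{T,\sqrt d\}$, then*
$$N^*=\widetilde\Theta\Big(\frac{\sigma^2L^2}{\varepsilon^2}\Big(d+T\min\Big\{\sqrt d,\frac dq\Big\}\Big)\Big).$$
*Otherwise this expression is still a lower bound, and it is tight up to a factor $\widetilde O(d^{1/8})$.*

**Discussion.** The first condition holds for every $T$ if $k\le d^{1/4}$. In that case the learner can search among $\max\{\sqrt d,q\}$ sources at essentially the cost of knowing $\nu^1$, however badly the tasks are conditioned. Beyond that number, the cost grows linearly in $T$.

## 5 Conclusion

We identified the leading source sample complexity of linear A-MTRL, including its constant, and gave guarantees that do not depend on the conditioning of the tasks. The minimax rate remains open when both $k^2>\max\{T,d/T\}$ and $q<\min\{T,\sqrt d\}$. Our algorithms use the noise level, and we have neither optimized their logarithmic factors nor tested them empirically.

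## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- M.-F. Balcan, A. Blum, S. Vempala. Efficient representations for lifelong learning and autoencoding. COLT, 2015.
- A. Barron, A. Cohen, W. Dahmen, R. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.* 36, 2008.
- T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- T. Cai, A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46, 2018.
- X. Cao, W. Liu, S. Vempala. Provable lifelong learning of representations. AISTATS, 2022.
- R. Chen, L. Wang. The power of active multi-task learning in reinforcement learning from human feedback. arXiv:2405.11226, 2024.
- Y. Chen, S. Du, K. Jamieson. Active multi-task representation learning. ICML, 2022.
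- Y. Chen, Y. Huang, S. Du, K. Jamieson, G. Shi. Active representation learning for general task space with applications in robotics. NeurIPS, 2023.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
- S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23, 1952.
- Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919, 2024.
- N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
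- Y. Wang, Y. Chen, K. Jamieson, S. Du. Improved active multi-task representation learning via Lasso. ICML, 2023. arXiv:2306.02556.

## A Related Work

**Passive learning.** Du et al. (2021) and Tripuraneni et al. (2021) bound the target risk under fixed allocations. Niu et al. (2024) and Cai et al. (2026) obtain sharp rates for estimating the whole subspace, which necessarily depend on its weakest direction. Cai et al. make least-squares errors isotropic by whitening. Lemma 3.1 serves a similar purpose by adding noise.

**Active learning.** The relevance vector is due to Chen et al. (2022). The $\ell_1$ allocation and the plan of exploring, solving a Lasso and resampling are due to Wang et al. (2023). The underlying duality is that of $c$-optimal design (Elfving, 1952). Chen et al. (2023) treat continuous task spaces, and Chen and Wang (2024) treat preference feedback. Both retain a factor $kd$ in the leading term. Weighted sums of source estimates, as in (3), appear for known $\nu$ in Wang et al. (2023) and in Chen and Wang (2024).

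**Tools.** Testing each task and learning it only if it is new is an idea from lifelong learning (Balcan et al., 2015; Cao et al., 2022). We count the selected tasks with the usual determinant potential (Abbasi-Yadkori et al., 2011; Cohen et al., 2016). The scales $\sqrt{dT}$ and $\sqrt d$ are familiar from singular subspace estimation (Cai and Zhang, 2018) and signal detection (Ingster and Suslina, 2003). We also use the standard basic inequality for the Lasso and the change-of-measure argument of bandit lower bounds. Algorithm 2 is a noisy form of the relaxed greedy algorithm of Barron et al. (2008). Its reuse of data is inspired by the sparse vector technique (see Dwork and Roth, 2014).

## B Technical Preliminaries

We use three standard facts (Vershynin, 2018, Theorems 4.6.1, 4.4.5 and 2.8.1). Each holds with probability at least $1-2e^{-s}$.

- The empirical second-moment matrix $\hat\Sigma$ of $r$ independent, centered, isotropic, $\rho$-sub-Gaussian vectors in $\mathbb R^p$ satisfies $\|\hat\Sigma-I\|\lesssim\rho^2\big(\sqrt{(p+s)/r}+(p+s)/r\big)$.
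- A standard Gaussian $r\times p$ matrix has squared norm $\lesssim r+p+s$.
- An average of $r$ independent centered variables with $\psi_1$ norm at most $b$ has absolute value $\lesssim b(\sqrt{s/r}+s/r)$. This is Bernstein's inequality.

We also use $\Pr(\chi_r^2>(1+\eta)r)\le e^{-r\eta^2/8}$ for $\eta\in(0,1]$.

**Proof of Lemma 3.1.** Draw $r=\lceil\max\{(1+\eta)\tau,\ C\rho^4\ell d/\eta^2\}\rceil$ samples with design $X$. W.h.p. $X^\top X\succeq rI/(1+\eta)\succeq\tau I$, and we declare failure otherwise. Given $X$, the least-squares estimator has law $\mathcal N(\theta_t,(X^\top X)^{-1})$. Add independent centered Gaussian noise with covariance $I/\tau-(X^\top X)^{-1}$. ∎

By coupling, we may therefore analyze both algorithms with exact Gaussian queries, at the cost of one w.h.p. event per query.

**Lemma B.1** (target regression). *Fix $Q$ with at most $k+1$ orthonormal columns, and put $e_Q=\|P_Q^\perp\theta\|$. Let $\hat a$ be the least-squares fit on $Q^\top x$ from $n'\ge C\rho^4k^2\ell$ target samples, and put $\xi=\hat a-Q^\top\theta$. For each fixed $u$, w.h.p.*
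$$|u^\top\xi|^2\lesssim\|u\|^2\frac{\ell(1+\rho^4e_Q^2)}{n'},\qquad\|Q\hat a-\theta\|^2\le e_Q^2+\frac{Ck\ell(1+\rho^4e_Q^2)}{n'}.$$

**Proof.** Put $\hat\Sigma=Q^\top X^\top XQ/n'$ and $\gamma=Q^\top X^\top XP_Q^\perp\theta/n'$. Then
$$\xi=\hat\Sigma^{-1}\gamma+\hat\Sigma^{-1}Q^\top X^\top z/n'.$$
W.h.p. $\|\hat\Sigma^{-1}-I\|\le k^{-1/2}$. Given $X$, the second summand is Gaussian with covariance $\hat\Sigma^{-1}/n'\preceq2I/n'$.

By isotropy, $\mathbb E\gamma=0$. Bernstein's inequality gives $|u^\top\gamma|\lesssim\rho^2e_Q\|u\|\sqrt{\ell/n'}$. Applied to each coordinate, it gives $\|\gamma\|\lesssim\rho^2e_Q\sqrt{k\ell/n'}$. The first claim follows from $|u^\top\hat\Sigma^{-1}\gamma|\le|u^\top\gamma|+\|u\|\|\gamma\|/\sqrt k$. For the second claim, apply the first to each coordinate and use $\|Q\hat a-\theta\|^2=e_Q^2+\|\xi\|^2$. ∎

## C Proofs of Theorems 3.2 and 3.3

**Lemma C.1.** *Let $a\in\mathbb R^p$ be Gaussian with precision matrix $\Pi$, where $\operatorname{tr}\Pi\le p\pi$. For every fixed $\hat a$ and $\eta\in(0,1)$,*
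$$\Pr\big(\|a-\hat a\|^2\le(1-\eta)p/\pi\big)\le e^{-p\eta^2/4}.$$

**Proof.** Let $\pi_i$ be the eigenvalues of $\Pi$. For $s>0$, the function $x\mapsto\log(1+2s/x)$ is convex and decreasing. Hence
$$\mathbb Ee^{-s\|a-\hat a\|^2}\le\prod_i(1+2s/\pi_i)^{-1/2}\le(1+2s/\pi)^{-p/2}.$$
Markov's inequality with $2s/\pi=\eta/(1-\eta)$ bounds the probability by $(e^\eta(1-\eta))^{p/2}\le e^{-p\eta^2/4}$. ∎

**Proof of Theorem 3.2.** Put $p=d-k$ and $M=N/L^2+n$, so that $\varepsilon_*^2=p/M$. Draw $a\sim\mathcal N(0,I_p/(\eta M))$ in $U^\perp$. We may assume that the algorithm uses exactly $N$ source samples.

Let $\tilde x_i$ be the projection of the $i$-th input onto $U^\perp$. These vectors are independent standard Gaussians, whichever tasks are chosen. After subtracting a term that does not involve $a$, the $i$-th label is $c_i\tilde x_i^\top a+z_i$. Here $|c_i|\le1/L$ for source samples and $c_i=1$ for target samples. The sampling rule contributes no factor depending on $a$ to the likelihood. The posterior is therefore Gaussian, with precision
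$$\Pi=\eta M+\sum_ic_i^2\tilde x_i\tilde x_i^\top.$$

Apply the $\chi^2$ bound separately to the source and target inputs. It gives $\operatorname{tr}\Pi\le(1+2\eta)pM$, except with probability $2e^{-p\eta^2/8}$. The target predictor of $\mathcal I_a$ is $\theta+a$, so $ER\ge\|a-\hat a\|^2$, where $\hat a$ is the projection of the output onto $U^\perp$. By Lemma C.1, except with further probability $e^{-p\eta^2/4}$,
$$ER>\frac{1-\eta}{1+2\eta}\,\varepsilon_*^2\ge(1-3\eta)\varepsilon_*^2.$$
Finally, $\|a\|^2\le2\varepsilon_*^2/\eta$ except with probability $e^{-p/8}$. Averaging over the prior yields an $a$ as claimed. ∎

**Proof of Theorem 3.3.** The condition $1\le k\le q\le cd$ forces $d$ to be large. Suppose that an algorithm succeeds with budget $N$. Theorem 3.2 with $\eta=1/6$ gives $N+nL^2\ge(d-k)L^2/(2\varepsilon^2)$, and hence $N\ge dL^2/(4\varepsilon^2)$.

Put $T'=T-k+1$. Since $kd/q\le d$, it remains to rule out
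$$N\le c'\,T'L^2\varepsilon^{-2}\min\{\sqrt d,d/q\}$$
for a small constant $c'$. Suppose that this inequality holds.

*Step 1: Construct the instances.* Let the first $k-1$ source predictors be the first $k-1$ coordinate vectors. Put $p=d-k+1$ and $\tau^2=4\varepsilon^2/p$. Let the target predictor be $a\sim\mathcal N(0,\tau^2I_p)$, supported on the last $p$ coordinates.

Under $\mathbb P_j$, the $j$-th of the other $T'$ sources has predictor $a/L$ and the rest have predictor zero. Almost surely, this instance has rank $k$ and $\|\nu^1\|_1=L$. Under the auxiliary law $\mathbb P_0$, all $T'$ of these predictors are zero.

Let $N_j$ be the number of samples drawn from source $j$. Choose $j$ with $\mathbb E_0N_j\le N/T'$, and put $r=\lfloor10N/T'\rfloor$. Then $\mathbb P_0(N_j>r)\le0.1$, and
$$s:=r\tau^2/L^2\le80c'\min\{d^{-1/2},q^{-1}\}.$$
Let $\mathcal D$ consist of the target sample, the first $r$ samples of source $j$, the sample streams of all other sources, and the algorithm's randomness. It determines whether $N_j>r$, and it determines the output when $N_j\le r$.

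*Step 2: Source $j$ goes unnoticed.* Restrict all designs to the last $p$ coordinates. Given the target sample, with design $X_0$, we have $a\sim\mathcal N(\bar a,\Sigma)$, where $\Sigma=(\tau^{-2}+X_0^\top X_0)^{-1}$. Since $\tau^2-\tau^4X_0^\top X_0\preceq\Sigma\preceq\tau^2I$,
$$\mathbb E\|\bar a\|^2=p\tau^2-\mathbb E\operatorname{tr}\Sigma\le\tau^4np.$$

Condition also on the $r\times p$ design $X$ of source $j$. Its labels have law $\mathcal N(X\bar a/L,\ I+X\Sigma X^\top/L^2)$ under $\mathbb P_j$ and $\mathcal N(0,I)$ under $\mathbb P_0$. Using $x-\log(1+x)\le x^2/2$ and $\mathbb E\|XX^\top\|_F^2=rp(r+p+1)$, we get
$$\mathrm{KL}(\mathbb P_j^{\mathcal D}\,\|\,\mathbb P_0^{\mathcal D})\le\frac{r\tau^4np}{2L^2}+\frac{\tau^4rp(r+p+1)}{4L^4}=2sq+\frac{s^2p}{4}+\frac{s(p+1)\varepsilon^2}{L^2}\lesssim c'.$$
For small $c'$, Pinsker's inequality gives $\mathbb P_j(N_j>r)\le0.2$. Thus some function of $\mathcal D$ estimates $a$ within $\varepsilon$ with $\mathbb P_j$-probability at least $0.7$.

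*Step 3: $\mathcal D$ is insufficient.* Under $\mathbb P_j$, the posterior of $a$ given $\mathcal D$ is Gaussian. Except with probability $2e^{-p/8}$, its precision has trace at most
$$p\big(\tau^{-2}+2r/L^2+2n\big)=p\tau^{-2}(1+2s+8q/p)\le2p\tau^{-2}.$$
Lemma C.1 with $\eta=1/2$ shows that squared error at most $p\tau^2/4=\varepsilon^2$ has probability at most $2e^{-p/8}+e^{-p/16}<0.7$. This is a contradiction. ∎

## D Proof of Theorem 3.4

Algorithm 1 makes at most $5T$ queries, with total precision at most $3Tm+Jh+(1-6\eta)N=(1-2\eta)N$. By Lemma 3.1 and $N\ge K\rho^4dT$, it stays within its budget.

### D.1 Properties of the Whitening Map

At any time, write $Z=A+G$. The columns of $A$ are the vectors $\sqrt m\,\theta_t$, followed by $\sqrt h\,\theta_t$ for the appended tasks. Their span is $U$. The noise can be generated in advance, so that $G$ always consists of the first columns of one standard Gaussian $d\times2T$ matrix.

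For both values of $\chi$ we have $\Lambda\ge C_0\ell^2\sqrt{dT}$. For large $C_0$, the following therefore hold w.h.p. at all times, where $P_U$ is the projection onto $U$:
$$\|G^\top G-d\|\le\frac{\Lambda}{100},\qquad\|P_UG\|^2\le\frac{\Lambda}{100},\qquad\|G\|^2\le C\ell d\le\frac{C_0\ell^2d}{100}.\tag{4}$$

Define the leverage norm
$$|v|^2=v^\top(AA^\top+\Lambda)^{-1}v=\min_x\big\{\|x\|^2+\|v-Ax\|^2/\Lambda\big\}.$$
It can only decrease when a column is appended. The constants in Lemmas D.1 and D.2 do not depend on $C_0$ or $C_1$.

**Lemma D.1.** *Under (4), $S\succ0$, and the following hold for all $v\in U$.*

*(a) $\|H\|^2\le2/(m\underline\sigma^2+\Lambda)$.*

*(b) $\Lambda|v|^2\le\min_a\{\|v-AVa\|^2+\Lambda\|a\|^2\}\le10\Lambda|v|^2$.*

*(c) $\|Hv\|\lesssim|v|$ and $\|H^\top Hv\|\lesssim|v|/\sqrt d$.*

*(d) $\|P_Q^\perp v\|\lesssim\sqrt{\ell d}\,\|Hv\|+\sqrt\Lambda\,|v|$.*

*(e) If $\chi=0$, then $|v|\lesssim\|Hv\|$.*

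**Proof.** Put $\bar S=Z^\top Z+\Lambda-d$. The columns of $V$ are its top $k$ eigenvectors, and $\bar SV=VS$. Since
$$2|\langle Ax,Gx\rangle|\le\tfrac12\|Ax\|^2+2\|P_UG\|^2\|x\|^2,$$
(4) gives
$$\tfrac12(A^\top A+\Lambda)\preceq\bar S\preceq\tfrac32(A^\top A+\Lambda).\tag{5}$$

(a) By (5) and $\sigma_k(A)^2\ge m\underline\sigma^2$, we have $S\succeq\frac12(m\underline\sigma^2+\Lambda)I$. Also $D^2\preceq S+d$, so $\|H\|^2\le\|S^{-1}\|$.

(b) The first inequality is immediate. Since $A$ has rank $k$, (5) bounds every eigenvalue of $\bar S$ after the $k$-th by $\frac32\Lambda$. Using (5) again, $\|Ax\|^2\le2\Lambda\|x\|^2$ whenever $V^\top x=0$. Take the minimizer $x$ in the definition of $|v|$ and put $a=V^\top x$. Then
$$v=AVa+e,\qquad\|a\|\le|v|,\qquad e\in U,\qquad\|e\|\le3\sqrt\Lambda\,|v|.\tag{6}$$
This proves the second inequality.

(c) We have $Z^\top A=\bar S-\Lambda-A^\top G-(G^\top G-d)$. With (6), this gives
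$$DQ^\top v=V^\top Z^\top v=Sa+V^\top w,$$
where
$$w=A^\top(e-P_UGVa)+\big[G^\top e-\Lambda Va-(G^\top G-d)Va\big].$$
By (4) and (6), the vector multiplied by $A^\top$ has norm $\lesssim\sqrt\Lambda|v|$. The bracket has norm $\lesssim\Lambda|v|$, because $\|G^\top e\|\le\|P_UG\|\|e\|$. By (5), $\|\bar S^{-1/2}A^\top\|\le\sqrt2$ and $\|\bar S^{-1/2}\|\le\sqrt{2/\Lambda}$. Hence $b:=S^{-1}DQ^\top v$ satisfies
$$\|S^{1/2}(b-a)\|=\|V^\top\bar S^{-1/2}w\|\lesssim\sqrt\Lambda\,|v|.$$
By (5), $\|AVx\|\le\sqrt2\|S^{1/2}x\|$ for all $x$. It follows that
$$\|b\|\lesssim|v|,\qquad\|v-AVb\|\lesssim\sqrt\Lambda\,|v|.\tag{7}$$
Now $Hv=(S+d)^{-1/2}S^{1/2}b$ and $H^\top Hv=QD(S+d)^{-1}b$. Their norms are at most $\|b\|$ and $\|b\|/\sqrt d$, respectively.

(d) Put $x=S(S+d)^{-1}b$. Then $\|x\|\le\|Hv\|$, and $S^{1/2}(b-x)=d(S+d)^{-1/2}Hv$ has norm at most $\sqrt d\,\|Hv\|$. The vector $ZVx=QDx$ lies in the span of $Q$, and
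$$v-ZVx=(v-AVb)+AV(b-x)-GVx.$$
Bound the three terms by (7), (5) and (4), respectively.

(e) Appending columns cannot decrease $\sigma_k(Z)$, so $D_{ii}^2\ge\Lambda\ge100\|G\|^2$ for all $i$. Thus $AV=QD-GV$ has rank $k$, and $v=AVa'$ for some $a'$. This gives $|v|\le\|a'\|$. The vector $D^{-1}Q^\top v=a'-D^{-1}Q^\top GVa'$ has norm at least $0.9\|a'\|$. Finally, the $i$-th diagonal entry of $(S+d)^{-1/2}S^{-1/2}D$ is at least $D_{ii}/(D_{ii}^2+\Lambda)\ge1/(2D_{ii})$. Hence $\|Hv\|\ge0.45\|a'\|$. ∎

### D.2 The Exploration Phase

**Lemma D.2.** *When task $t$ is tested in line 3, its score satisfies, w.h.p. on the event (4),*
$$c|\theta_t|^2-\frac1{2h}\le\psi\le C|\theta_t|^2+\frac1{2h}.$$

**Proof.** The query is $y=\theta_t+g/\sqrt m$, where $g$ is standard Gaussian and independent of the current $Z$. We use $h/m=T/J\le T/(k\ell)$.

If $\chi=0$, then w.h.p. $\|Hg\|^2/m\lesssim k\ell/(m\Lambda)\le T/(h\Lambda)$. For large $C_0$, this gives $\|Hg\|^2/m\le1/(4h)$. Parts (c) and (e) of Lemma D.1 give the claim.

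If $\chi=1$, completing the square gives
$$\Lambda\psi=\min_a\hat F(a),\qquad\hat F(a)=\|y-ZVa\|^2-d/m+(\Lambda-d)\|a\|^2.$$
Put $u=\theta_t-AVa\in U$ and $F(a)=\|u\|^2+\Lambda\|a\|^2$. Then
$$\hat F(a)-F(a)=2\Big\langle u,\frac{P_Ug}{\sqrt m}-P_UGVa\Big\rangle+\frac{\|g\|^2-d}{m}-\frac{2a^\top V^\top G^\top g}{\sqrt m}+a^\top V^\top(G^\top G-d)Va.$$
By (4) and Young's inequality, $|\hat F(a)-F(a)|\le\frac12F(a)+\mathcal E$ for all $a$, where
$$\mathcal E=\frac1m\Big(4\|P_Ug\|^2+\big|\|g\|^2-d\big|+\frac{4\|V^\top G^\top g\|^2}{\Lambda}\Big).$$
The matrices $P_U$ and $GV$ have rank at most $k$. So w.h.p. $m\mathcal E\lesssim k\ell+\ell\sqrt d+\ell^2dk/\Lambda$, and
$$\frac{h\mathcal E}{\Lambda}\lesssim\frac{T+T\sqrt d/k}{\Lambda}+\frac{\ell dT}{\Lambda^2}.$$
For large $C_0$, this gives $\mathcal E/\Lambda\le1/(2h)$. Minimize over $a$ and apply Lemma D.1(b). ∎

**Lemma D.3.** *On these events, at the end of Phase 1, $|\Theta\nu|\lesssim\|\nu\|_1/\sqrt h$ for every $\nu\in\mathbb R^T$.*

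**Proof.** If task $t$ is appended, then $h|\theta_t|^2\ge c$ just before, by Lemma D.2. Appending it multiplies $\det(AA^\top+\Lambda)$ by $1+h|\theta_t|^2\ge1+c$. Throughout Phase 1,
$$m\Theta\Theta^\top\preceq AA^\top\preceq(m+h)\Theta\Theta^\top,$$
so the determinant grows by a factor of at most $(1+h/m)^k\le d^k$ in total. Thus $O(k\ell)$ columns are appended, and for large $C_1$ the cap $J$ is never reached.

A task that is not appended therefore has $\psi\le1/h$, which gives $|\theta_t|^2\lesssim1/h$. An appended task has $|\theta_t|^2\le1/h$ afterwards, because $\sqrt h\,\theta_t$ is a column of $A$. Monotonicity and the triangle inequality finish the proof. ∎

### D.3 Main Proof of the Risk Bound

From now on, $Q$, $H$ and $|\cdot|$ have their final values. Parts (d) and (e) of Lemma D.1 give
$$\|P_Q^\perp v\|^2\lesssim\ell^2d\,\|Hv\|^2+\chi\Lambda|v|^2\qquad(v\in U).\tag{8}$$
Define
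$$\Gamma=Nd\omega^2+\chi\Lambda N/h,\qquad\text{so that}\qquad Nd\mu=\eta^2d/\ell^2+\Gamma.$$

**Step 1: Bound the noise in the Lasso.** Write $\Phi=H\Theta+E$. W.h.p. every column of $E$ has norm $\lesssim\omega$. Since $HQQ^\top=H$, we have $HQ\hat a=H\theta+HQ\xi$, with $\xi$ as in Lemma B.1. Put
$$\zeta=\max_t|\langle\Phi_t,HQ\xi\rangle|.$$
By Lemmas D.1(a), D.1(c) and D.3,
$$\|H^\top\Phi_t\|^2\lesssim\frac1{dh}+\frac{k\ell}{m\Lambda^2}\le\frac1{dh}+\frac{T}{h\Lambda^2}\lesssim\frac1{dh}.$$
These vectors are independent of the target sample. Lemma B.1 therefore gives $\zeta^2\lesssim\ell(1+\rho^4e_Q^2)/(ndh)$. By (8), Lemma D.1(c) and Lemma D.3,
$$e_Q^2\lesssim(\ell^2d+\chi\Lambda)\frac{L^2}{h}\lesssim\Big(\frac{\ell^3dk}{\eta}+\Gamma\Big)\frac{L^2}{N}.$$
Using $N/h\lesssim k\ell/\eta$, we obtain
$$Nd\zeta^2\lesssim\frac{\ell^2}{\eta}\cdot\frac kn+\Big(\frac\ell\eta\Big)^5\frac{\rho^4k^2}{n}\cdot\frac{(d+\Gamma)L^2}{N}.\tag{9}$$

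**Step 2: Apply the basic inequality.** Put $\Delta=\hat\nu-\nu^1$, $\hat L=\|\hat\nu\|_1$ and $\bar\zeta=\zeta/\mu$. Comparing the objective at $\hat\nu$ and at $\nu^1$ gives
$$\begin{aligned}\|\Phi\Delta\|^2+\mu\hat L^2&\le\mu L^2+2\langle\Phi\Delta,\ HQ\xi-E\nu^1\rangle\\&\le\mu L^2+2\zeta(\hat L+L)+\tfrac12\|\Phi\Delta\|^2+CL^2\omega^2.\end{aligned}$$
Rearranging,
$$\tfrac12\|\Phi\Delta\|^2+\mu(\hat L-\bar\zeta)^2\le\mu(L+\bar\zeta)^2+CL^2\omega^2.\tag{10}$$

We draw two consequences. First, $\hat L\le L+2\bar\zeta+CL\omega/\sqrt\mu$. Squaring and using $\mu\ge\eta^2/(\ell^2N)$ gives
$$\frac{d\hat L^2}{N}\le(1+\eta)\frac{dL^2}{N}+C\Big(\frac\ell\eta\Big)^5\Big(Nd\zeta^2+\frac{\Gamma L^2}{N}\Big).\tag{11}$$

Second, since $\omega^2\le\mu$, (10) gives $\|\Delta\|_1\lesssim L+\bar\zeta$ and
$$\|H\Theta\Delta\|\le\|\Phi\Delta\|+\|E\Delta\|\lesssim\sqrt\mu\,(L+\bar\zeta).$$
Lemma D.3 and $\chi\Lambda/h\le d\mu$ give $\chi\Lambda|\Theta\Delta|^2\lesssim d\mu(L+\bar\zeta)^2$. By (8),
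$$\|P_Q^\perp\Theta\Delta\|^2\lesssim\ell^2d\mu(L+\bar\zeta)^2\lesssim(\eta^2d+\ell^2\Gamma)\frac{L^2}{N}+\frac{\ell^4}{\eta^2}Nd\zeta^2.\tag{12}$$

**Step 3: Analyze the final fit.** By (3) and Bernstein's inequality, w.h.p.
$$\|\tilde\theta-\Theta\hat\nu\|^2\le\Big((1+\eta)d+\frac{C\ell}{\eta}\Big)\frac{\hat L^2}{(1-6\eta)N}.$$
Let $e_*$ be the distance from $\theta$ to $\mathrm{span}(Q,\tilde\theta)$. Then
$$e_*\le\|P_Q^\perp(\tilde\theta-\theta)\|\le\|\tilde\theta-\Theta\hat\nu\|+\|P_Q^\perp\Theta\Delta\|.$$
Use $(a+b)^2\le(1+\eta)a^2+2b^2/\eta$ together with (11) and (12). This gives
$$e_*^2\le(1+C\eta)\frac{dL^2}{N}+C\Big(\frac\ell\eta\Big)^6\Big(\frac{(1+\Gamma)L^2}{N}+Nd\zeta^2\Big).$$
Now insert (9). Since $n\ge(\ell/\eta)^{12}\rho^4k^2$, its second term contributes at most $C\eta(d+\Gamma)L^2/N$. Lemma B.1, applied to the independent second half of the target sample, gives $ER\le(1+C\eta)e_*^2+Ck\ell/n$. Hence
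$$ER\le(1+C\eta)\frac{dL^2}{N}+C\Big(\frac\ell\eta\Big)^8\Big(\frac kn+\frac{(1+\Gamma)L^2}{N}\Big).\tag{13}$$

**Step 4: Bound $\Gamma$.** By Lemma D.1(a),
$$\Gamma\le\frac{2\ell dkT}{\eta(m\underline\sigma^2+\Lambda)}+\frac{\chi\Lambda J}{\eta}.$$
Since $\Lambda\ge\sqrt{dT}$, we always have $\Gamma\lesssim(\ell^3/\eta)(k\sqrt{dT}+T\sqrt d)$.

If $N\ge KdT/\underline\sigma^2$, then $m\underline\sigma^2\ge4C_0\ell^2d$. By (4), the matrix in line 1 then satisfies $\sigma_k(Z)\ge\sqrt m\,\underline\sigma-\|G\|\ge\sqrt{C_0\ell^2d}$. So $\chi=0$, and
$$\Gamma\le\frac{2\ell dkT^2}{\eta^2N\underline\sigma^2}.$$
Substituting these two bounds into (13) and restoring $\sigma$ proves both statements. ∎

## E Proofs of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** The algorithm makes $3T$ queries of precision $m$, so it stays within its budget by Lemma 3.1. Put $f_t=P_Q^\perp\theta_t$ and $f=P_Q^\perp\theta=\sum_t\nu^1(t)f_t$.

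*Step 1: Bound the initial quantities.* The matrix in line 1 is $\Theta+G/\sqrt m$, with $G$ standard Gaussian. Its singular values after the $k$-th are at most $\|G\|/\sqrt m$. Hence $\|P_Q^\perp\Theta\|\le2\|G\|/\sqrt m$.

For the analysis, generate a table of $T+1$ projected queries per task, from which the stored vectors are read in order. W.h.p. every $f_t$ and every table entry has norm at most $R$. By the assumption on $N$, we have $\|f\|\le LR\le\rho^{-2}$. Lemma B.1 then gives $\|\theta-Q\hat a\|\lesssim\rho^{-2}$.

Given $Q$ and $\hat a$, the vector $\varphi$ is an average of $n'$ independent vectors with mean $f$. Their projections on any unit vector have $\psi_1$ norm $\lesssim\rho$. These vectors are conditionally independent of the table, so Bernstein's inequality gives
$$|\langle y,\varphi-f\rangle|\le\lambda\quad\text{for every table entry }y.\tag{14}$$

*Step 2: Justify the reuse of stored vectors.* Put $z_j=f-(1-1/j)v_{j-1}$. We claim that, at every step $j$, all currently stored vectors satisfy
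$$|\langle y_t-f_t,z_j\rangle|\le C\sqrt{\ell/m}\,\|z_j\|.\tag{15}$$
Fix one table entry. Consider a modified run in which its task is left out of the maximization once this entry is stored. The vectors $z_j$ of the modified run do not depend on the entry's Gaussian noise, so each satisfies (15) with this entry w.h.p. They agree with the true $z_j$ up to and including the step at which the true run selects the entry. After that step, the entry is discarded. A union bound over the at most $d^3$ pairs of an entry and a step proves the claim.

*Step 3: Solve the recursion.* We have $p_j-z_j=\varphi-f$. By (14), the selected vector $y$ satisfies $a_j\langle y,z_j\rangle\ge a_j^2$. Since $\|y\|\le R$,
$$\|f-v_j\|^2=\|z_j-a_jy/R^2\|^2\le\|z_j\|^2-a_j^2/R^2.$$
Expanding the square of $z_j-f/j=(1-1/j)(f-v_{j-1})$ gives
$$\|z_j\|^2\le(1-1/j)^2\|f-v_{j-1}\|^2+2\langle f,z_j\rangle/j.$$
By the selection rule, (14) and (15),
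$$\langle f,z_j\rangle\le L\max_t|\langle f_t,z_j\rangle|\le L\big(|a_j|+2\lambda+C\sqrt{\ell/m}\,\|z_j\|\big).$$

Put $E_j=j\|f-v_j\|$, so that $E_0=0$ and $j\|z_j\|\le E_{j-1}+LR$. Combine the three displays and use $2jL|a_j|-j^2a_j^2/R^2\le L^2R^2$. This gives
$$E_j^2\le E_{j-1}^2+L^2R^2+4jL\lambda+CL\sqrt{\ell/m}\,(E_{j-1}+LR).$$
Let $\bar E=\max_{j\le T}E_j$. Summing, and using $\sqrt{\ell/m}\le R$, we get
$$\bar E^2\lesssim TL^2R^2+T^2L\lambda+TL\sqrt{\ell/m}\,\bar E.$$
Therefore, since $T<d$,
$$\|f-v_T\|^2\le\frac{\bar E^2}{T^2}\lesssim\frac{L^2R^2}{T}+L\lambda+\frac{\ell L^2}{m}\lesssim\frac{\ell dL^2}{N}+\rho\ell L\sqrt{\frac{dT}{Nn}}.$$
This bounds the squared distance from $\theta$ to $\mathrm{span}(Q,v_T)$. Lemma B.1, applied to the third part of the target sample, finishes the proof. ∎

**Proof of Corollary 4.2.** The lower bound is Theorem 3.3. For the upper bound, take $\delta=0.1$ and $\eta=1/12$. The condition on $\varepsilon$ gives $n\ge qd$ and $dT(1+L^2)\le2d\sigma^2L^2/\varepsilon^2$. The sample-size requirements of Theorems 3.4 and 4.1 therefore cost only logarithmic factors, and
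$$N^*=\widetilde O\Big(\frac{\sigma^2L^2}{\varepsilon^2}\Big(d+\min\Big\{T\sqrt d+k\sqrt{dT},\ \frac{dT}{q}\Big\}\Big)\Big).$$

If $k^2\le\max\{T,d/T\}$, then $k\sqrt{dT}\le d+T\sqrt d$, and the bounds match. If $q\ge\sqrt d$ or $q\ge T$, the second entry of the minimum gives a matching bound.

In the remaining case, omit the common factor $\sigma^2L^2/\varepsilon^2$. The lower bound is of order $d+T\sqrt d\ge d^{5/8}T^{3/4}$. Since $q\ge k$, the upper bound exceeds it by at most $\min\{k\sqrt{dT},\,dT/k\}\le(dT)^{3/4}$, up to logarithms. The ratio is therefore $\widetilde O(d^{1/8})$. ∎
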